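# Learning the Pareto Front Using the Noise in Exploitation Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto front identification (PFI) for linear bandits with $L\ge2$ objectives, and ask how much the pulls of a zero-regret arm can teach about the other arms. With Gaussian noise and linearly independent contexts, they teach nothing. However, the standard model gives all arms the same noise law, and exploitation reveals this law at no regret. We determine what that information is worth.

Suppose that a shift $w$ of the unknown law, viewed at resolution $|w|$, has squared Hellinger distance at least of order $|w|^\alpha$. Let $\beta=(2-\alpha)/(L+\alpha)$. Up to logarithmic factors, in dimension $d$ with gaps $\Delta$, the sample complexity falls from $d/\Delta^2$ to $d\Delta^{-\alpha}+(d/\Delta^2)^{1/(1+\beta)}$. Given $T$ rounds, the regret falls from $d/\Delta$ to $d+d\Delta^{1-\alpha}+d/(\Delta T^\beta)$, plus the cost of finding one Pareto optimal arm. One algorithm attains these bounds without knowing $\alpha$, and it is correct for every sub-Gaussian law. For $0<\alpha<2$, we prove a matching lower bound for every term.

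## 1 Introduction

Suppose that several settings of a production line are compared on yield and energy use, and that the same instruments measure every run. The operator wants to find all settings that are not dominated. Running a dominated setting is costly, while running a setting known to be on the Pareto front costs only time. The operator would therefore like to replace costly runs by harmless ones.

Kim, Iyengar and Zeevi (2023) formulate this goal as PFI for linear bandits with low Pareto regret. Their estimator recycles old exploration samples during exploitation rounds. They state that $O(d^3\log t)$ exploration rounds then give error $\tilde O(\sqrt{d/t})$ on all arms after $t$ rounds. For Gaussian noise no estimator can do this (Section 4). Their proposal nevertheless raises a question: *can exploitation make an old exploration sample more informative, and by how much?*

It can. Every reward is a translate of one noise vector, and the Pareto front depends only on the differences between the translations. Pulls of any arm reveal sharp features of the noise law, such as edges and clusters. A few samples from another arm can then be aligned against these features. As exploitation resolves finer features, the same few samples give a better estimate.

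Several objectives make this useful for regret. In best arm identification (BAI), an arm is known to have zero regret only when the task is over. In PFI, one arm may be certified long before the others. The main contributions are the following.

(i) We construct a confidence set for the difference between two arms that is valid for every sub-Gaussian law. For noise of roughness $\alpha$, it makes an exploration sample worth about $n^\beta$ ordinary samples after $n$ exploitation rounds, until the rate for a known law is reached. The exponent is optimal (Section 4).

(ii) We give a PFI algorithm whose sample complexity and regret are polynomially smaller in the inverse gaps than existing bounds whenever $\alpha<2$. For other laws it loses only logarithmic factors (Theorems 5.1 and 5.2).

(iii) We prove matching lower bounds in the dimension, the gaps, the deadline, and the margin of the easiest Pareto optimal arm (Theorems 3.3 and 5.3).

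**Table 1.** Guarantees up to logarithmic factors when all gaps are at least $\Delta$. The last regret bound assumes that some arm has a constant margin.

| | Sample complexity | Regret |
|---|---|---|
| Auer et al. (2016) | $K/\Delta^2$ | not studied |
| Kim et al. (2023), as stated | $d^3+d/\Delta^2$ | $d^3+d/\Delta$ |
| Kone et al. (2025) | $d/\Delta^2$ | not studied |
| This paper | any $T\ge d\Delta^{-\alpha}+(d/\Delta^2)^{1/(1+\beta)}$ | $d+d\Delta^{1-\alpha}+d/(\Delta T^\beta)$ |

## 2 Related Work

Auer et al. (2016) introduced the gaps for PFI and the elimination scheme that we adapt. For linear bandits with i.i.d. noise, Kone et al. (2025) prove a sample complexity given by the $d$ smallest gaps. Their bound is essentially minimax over all sub-Gaussian laws, but it depends on the noise only through its scale. Degenne et al. (2019) and Zhong et al. (2023) study the conflict between regret and identification for one objective. Guan and Xu (2026) show that one easy objective controls Pareto regret when identification is not required. Ann and Oh (2026) obtain free exploration from the *contexts* of good arms. Our mechanism also works for orthogonal contexts.

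Estimating a shift with unknown noise is classical (Stein, 1956; Beran, 1974), as are fast rates for known irregular densities (Ibragimov and Has'minskii, 1981). We take the idea of blurring the noise from Gupta et al. (2022). Gupta et al. (2023) combine it with a kernel estimate for unknown symmetric laws on the line. Other recent results concern scalar noise under symmetry or shape constraints (Saha et al., 2023; Compton and Valiant, 2025; Compton and Schramm, 2026; Wang and Gao, 2026). We impose no such constraint, treat vector noise, and separate costly samples from free ones. Gerber and Polyanskiy (2024) study a related exchange between simulated and real samples in hypothesis testing.

Our estimator is assembled from tests, following Le Cam (1973) and Birgé (1983). Each test is a two-sample bet as in Shekhar and Ramdas (2024). Lemma 4.1 is a finite-difference relative of the score estimation bounds of Wibisono et al. (2024).

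## 3 Problem Formulation: Pareto Front Identification with a Shared Noise Law

There are $K\ge2$ arms with known contexts $x_k$ that span $\mathbb R^d$. Pulling arm $a_t$ returns $y_{a_t}+\eta_t\in\mathbb R^L$, where $y_k=\Theta_\star^\top x_k$ and $\Theta_\star$ is unknown. The vectors $\eta_t$ are i.i.d. from an unknown law $F$, whichever arms are pulled. Their coordinates are centered and $\sigma$-sub-Gaussian for a known $\sigma$, and may be dependent. We assume $L\ge2$ and $\|y_k-y_j\|_\infty\le1$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

Arm $j$ dominates arm $k$ if $y_j\ge y_k$ coordinatewise and $y_j\ne y_k$. The Pareto front $\mathcal P_\star$ is the set of undominated arms. Following Auer et al. (2016), let
$$\mathsf m(k,j)=\big[\min_\ell(y_j^\ell-y_k^\ell)\big]_+,\qquad \mathsf M(k,j)=\big[\max_\ell(y_k^\ell-y_j^\ell)\big]_+,\qquad \Delta_k^\star=\max_{j\in\mathcal P_\star}\mathsf m(k,j).$$
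The gap of a dominated arm is $\Delta_k=\Delta_k^\star$. For $k\in\mathcal P_\star$ it is
$$\Delta_k=\min\Big\{\min_{j\in\mathcal P_\star\setminus\{k\}}\min\{\mathsf M(k,j),\mathsf M(j,k)\},\ \min_{j\notin\mathcal P_\star}\big(\mathsf M(j,k)+\Delta_j^\star\big)\Big\}.$$
The *margin* $\Gamma_\star=\max_k\min_{j\ne k}\mathsf M(k,j)$ measures how easy it is to certify one Pareto optimal arm (cf. Kone et al., 2023).

**Definition 3.1 (Success).** Given $\epsilon,\delta\in(0,1)$, an algorithm *succeeds* if, with probability at least $1-\delta$, it stops and outputs $\mathcal P\supseteq\mathcal P_\star$ with $\Delta_k^\star\le\epsilon$ for all $k\in\mathcal P$. Its stopping time is $\tau$, and its regret is $R(\tau)=\sum_{t\le\tau}\Delta^\star_{a_t}$.

Write $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Let $\phi_r(z)=(2r)^{-L}e^{-|z|/r}$, and let $f_r=F*\phi_r$ be the noise density blurred at resolution $r$. Define
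$$h_r(w)=\mathrm{Hel}^2\big(f_r,\,f_r(\cdot-w)\big).$$

**Definition 3.2 (Roughness).** For $\alpha\in[0,2)$ and $c_0\in(0,1]$, the class $\mathcal F_\alpha(c_0)$ consists of the noise laws such that
$$h_{|w|}(w)\ge c_0|w|^\alpha\qquad\text{for all }0<|w|\le c_0.$$
By convention, $\mathcal F_2(c_0)$ contains every noise law. Throughout,
$$\beta=\frac{2-\alpha}{L+\alpha}\in[0,1].$$

In words, someone who knows $F$ can detect the shift $w$ from $O(|w|^{-\alpha})$ samples recorded at resolution $|w|$. For suitable $c_0$, the uniform law on a box lies in $\mathcal F_1$, and every law with an atom lies in $\mathcal F_0$ (Appendix B). Constants $c,C$ may depend on $L,\sigma,\alpha,c_0$. The notation $\tilde O$ also hides powers of $\log(Kn/(\epsilon\delta))$, where $n$ is the number of exploitation rounds.

The lower bounds use the following setting. Let $d\ge3$, $\epsilon<\Delta\le\Gamma\le1/8$ and $\delta\le1/100$, and let the contexts be the Euclidean basis. Let $\mathcal I(d,\Delta,\Gamma)$ be the set of instances with $F\in\mathcal F_\alpha(c_0)$, $\min_k\Delta_k\ge\Delta$ and $\Gamma_\star\ge\Gamma$. An algorithm *meets the deadline* $T\in\mathbb N$ if:

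- it succeeds on every instance with these contexts and $F\in\mathcal F_\alpha(c_0)$;
- it has $\mathbb P(\tau\le T)\ge0.9$ on every instance in $\mathcal I(d,\Delta,\Gamma)$.

**Theorem 3.3 (A lower bound on the sample complexity).** For $\alpha\in(0,2)$ and sufficiently small $c_0$, a deadline $T$ can be met only if
$$T\ge c\big\{d\Delta^{-\alpha}+(d/\Delta^2)^{1/(1+\beta)}\big\}.$$

## 4 Estimating Reward Differences with Exploitation Samples

**Overview.** Some condition on the noise is necessary. Take Euclidean contexts and $N(0,\sigma^2I)$ noise, and suppose arm $k$ is pulled at most $m$ times. Moving one coordinate of $y_k$ by $\sigma/\sqrt m$ changes the law of the whole history by at most $1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, any estimator errs by at least $\sigma/(2\sqrt m)$ with probability at least $1/4$ in one of the two cases. The rate asserted in Theorem 4.2 of Kim et al. (2023) therefore cannot hold for all sub-Gaussian laws. We use none of that paper's theorems.

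Fix a reference arm $o$, which is exploited, and a target arm $k$. We estimate $u=y_k-y_o$. Exploitation samples are used to learn a test for each candidate error $w$ (Section 4.1). The exploration samples are then run through all of these tests (Section 4.2).

### 4.1 Learning Tests in the Exploitation Phase

Given rewards $X_1,\dots,X_n$ of arm $o$, a resolution $r$ and a shift $w$, define
$$\hat f(z)=\frac1n\sum_{i=1}^n\phi_r(z-X_i),\qquad g(z)=\frac{\hat f(z-w)-\hat f(z)}{\hat f(z-w)+\hat f(z)}.\tag{1}$$
The quality of $g$ depends on
$$\rho_r(w)=\min\{1,|w|/r\},\qquad \kappa_r(n)=\int\min\{f_r(z),(nr^L)^{-1}\}\,dz.$$
Roughly, $\kappa_r(n)$ is the error with which $n$ samples determine the noise law at resolution $r$.

**Lemma 4.1 (Power of a learned test).** Suppose $h_r(w)\ge256\rho_r(w)^2\kappa_r(n)$. Let $Z,Z'$ be fresh independent draws from $f_r(\cdot-y_o)$. With probability at least $1/2$ over $X_1,\dots,X_n$,
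$$\mathbb E\Big[\Big(1+\frac{g(Z+w)-g(Z')}{36}\Big)^{-1}\Bigm|X_1,\dots,X_n\Big]\le e^{-h_r(w)/144}.$$

The factor $\rho_r(w)^2$ allows the test to detect shifts much smaller than the resolution at which the noise is known.

### 4.2 Recycling the Exploration Samples

Besides the $n$ training rewards, take $m\le n$ independent pairs $(Y_i,Y_i')$ of rewards from arms $k$ and $o$. Draw independent vectors $V_i,V_i'$ with density $\phi_1$. Let $\mathcal G$ be the set of pairs $(r,w)$ such that $r\in[1/n,1]$ is a power of two, $w\in\frac r{Lm}\mathbb Z^L$ and $|w|\le2$.

Split the training rewards into $B=\lceil\log_2(|\mathcal G|/\delta)\rceil$ blocks of size $\lfloor n/B\rfloor$. For each block and each $(r,w)\in\mathcal G$, form $g$ as in (1) and set
$$W(v)=\prod_{i=1}^m\Big(1+\frac{g(Y_i-v+rV_i)-g(Y_i'+rV_i')}{36}\Big).$$
If $n<B$, no tests are formed. The **recycled confidence set** is
$$\mathcal C=\Big\{v:\ |v-(\bar Y-\bar Y')|\le2L\sigma\sqrt{\tfrac{\log(2L/\delta)}m}\ \text{ and }\ W(v)\le\tfrac{B|\mathcal G|}\delta\text{ for every test}\Big\}.\tag{2}$$
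The estimate $\hat u$ is the lexicographically smallest point of this compact set. If $\mathcal C$ is empty, let $\hat u=\bar Y-\bar Y'$ and take the diameter to be zero. Put $\Lambda=\log(3n/\delta)$.

**Theorem 4.2 (Guarantee for every noise law).** With probability at least $1-3\delta$, the set $\mathcal C$ contains $u$ and excludes every point $u-w$ with $|w|\le1$ for which
$$h_r(w)\ge C_1\Lambda\big\{1/m+\rho_r(w)^2\kappa_r(n)\big\}\tag{3}$$
holds at some power of two $r\in[1/n,1]$. The constant $C_1$ depends only on $L$.

**Corollary 4.3 (Estimation error for rough noise).** Let $F\in\mathcal F_\alpha(c_0)$ with $\alpha\in[0,2]$, and let $\omega\in(0,1]$. With probability at least $1-3\delta$, the set $\mathcal C$ contains $u$, and it has diameter at most $\omega$ whenever
$$m\ge C\Lambda\big\{\omega^{-\alpha}+\omega^{-2}(\Lambda^{L+1}/n)^\beta\big\}.\tag{4}$$

For $\alpha>0$ the error is thus $\tilde O\big(m^{-1/\alpha}+(mn^\beta)^{-1/2}\big)$. This cannot be improved.

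**Theorem 4.4 (Limits of recycling).** Let $x_k,x_o$ be linearly independent. Consider any estimator of $u$ based on $m\le n$ rewards of arm $k$ and $2n$ rewards of arm $o$. For sufficiently small $c_0$, there is an instance with $F\in\mathcal F_\alpha(c_0)$ on which, with probability at least $0.4$, the error is at least

(a) $c\{m^{-1/\alpha}+(mn^\beta)^{-1/2}\}$, if $\alpha\in(0,2)$;

(b) $c(mn^{\beta'})^{-1/2}$, if $\alpha=0$, $L\ge3$ and $\beta'\in(2/L,1)$. Here $c$ and $c_0$ also depend on $\beta'$.

These results identify a setting in which the rate sought by Kim et al. holds. Let $L=2$ and $\alpha=0$, so that $\beta=1$. Lemma B.3 selects at most $2d$ of the vectors $x_k-x_o$ that express all the others with coefficients of $\ell_1$ norm at most $\sqrt{2d}$. Apply Corollary 4.3 to those arms with $\omega=\sqrt{\Lambda^3/n}$, and estimate $y_o$ by its sample mean. For large $n$, this gives error $\tilde O(\sqrt{d/n})$ on all arms from $O(d\log(dn/\delta))$ exploration rounds. By part (b), the same statement is false for $L\ge3$.

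## 5 Algorithm for Pareto Front Identification with Noise Learning

### 5.1 The Algorithm

The algorithm eliminates arms in phases. The first arm certified to be Pareto optimal becomes the *anchor*. It is exploited for $n$ rounds, and those rewards train the tests in all later phases.

The estimate $\hat u$ may be biased. Given the training rewards, however, its error has the same law for every target arm. Subtracting an independent estimate of $y_o-y_o$ therefore makes the error symmetric, so errors on different arms average out.

**Algorithm 1.** The inputs are the contexts, $\sigma,\epsilon,\delta$ and an exploitation budget $n\ge1$. Start with $\mathcal A=[K]$, $\mathcal P=\emptyset$ and no anchor. In phase $j=1,2,\dots$, put $\omega_j=2^{-j}$ and proceed as follows.

1. Let $o$ be the anchor if there is one, and any arm of $\mathcal A$ otherwise. By Lemma B.3, choose $S\subseteq\mathcal A$ of size $\min\{|\mathcal A|,2d\}$ such that, for all $k\in\mathcal A$,
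$$x_k-x_o=\sum_{i\in S}c_{ki}(x_i-x_o),\qquad\sum_{i\in S}c_{ki}^2\le1.$$

2. For $m=1,2,4,\dots$, make the following *pass*, with $\delta_{j,m}=\delta/\{2^{j+1}m(48d^2+KL)\}$.
   - Train on $|S|m$ new pulls of $o$ together with the stored anchor rewards, if any.
   - For each $i\in S$, compute (2) twice at level $\delta_{j,m}$, each time from $m$ new pairs. Use target $i$ to obtain $\hat u_i$, and target $o$ to obtain $\hat u_i'$.
   - Go to step 3 if all $2|S|$ sets have diameter at most $\omega_j/\sqrt{8\log(2/\delta_{j,m})}$.

3. Put $\hat y_k=\sum_{i\in S}c_{ki}(\hat u_i-\hat u_i')$ for $k\in\mathcal A$. Compute $\hat{\mathsf m}$ and $\hat{\mathsf M}$ from these vectors, and set
$$\begin{aligned}\mathcal D&=\{k\in\mathcal A:\hat{\mathsf m}(k,k')\le2\omega_j\text{ for all }k'\in\mathcal A\},\\ \mathcal Q&=\{k\in\mathcal D:\hat{\mathsf M}(k,k')>2\omega_j\text{ for all }k'\in\mathcal D\setminus\{k\}\},\\ \mathcal Q'&=\{k\in\mathcal Q:\hat{\mathsf M}(k',k)>2\omega_j\text{ for all }k'\in\mathcal D\setminus\{k\}\}.\end{aligned}$$

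4. If $4\omega_j\le\epsilon$ or $\mathcal Q'=\mathcal D$, output $\mathcal P\cup\mathcal D$. Otherwise set $\mathcal P\leftarrow\mathcal P\cup\mathcal Q'$ and $\mathcal A\leftarrow\mathcal D\setminus\mathcal Q'$.

5. If there is no anchor and $\mathcal Q\ne\emptyset$, make an arm of $\mathcal Q$ the anchor. Pull it $n$ times and store the rewards.

### 5.2 Sample Complexity and Regret Analysis

Order the gaps as $\Delta_{(1)}\le\dots\le\Delta_{(K)}$, and let $H_p=\sum_{k=1}^d\max\{\Delta_{(k)},\epsilon\}^{-p}$.

**Theorem 5.1 (An upper bound on the sample complexity).** Algorithm 1 succeeds for every noise law. If $F\in\mathcal F_\alpha(c_0)$ with $\alpha\in[0,2]$, then with probability at least $1-\delta$,
$$\tau\le n+\tilde O\big(H_\alpha+H_2^{1/(1+\beta)}\big).$$

For $\alpha=2$ and $n=1$, this is the bound $\tilde O(H_2)$ of Kone et al. (2025).

If no arm is dominated, the regret is zero. Otherwise let $\Delta_\epsilon^\star=\max\{\epsilon,\min_{k\notin\mathcal P_\star}\Delta_k^\star\}$ and $\bar\Gamma=\max\{\Gamma_\star,\Delta_\epsilon^\star\}$.

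**Theorem 5.2 (An upper bound on the regret).** On the event of Theorem 5.1,
$$R(\tau)=\tilde O\Big(d+d(\Delta_\epsilon^\star)^{1-\alpha}+\frac d{\Delta_\epsilon^\star\,n^\beta}+\bar\Gamma\Big(\frac d{\bar\Gamma^2}\Big)^{1/(1+\beta)}\Big).$$

The first two terms would be paid even if $F$ were known. The third is the price of knowing $F$ only through $n$ samples. The last is the cost of finding the anchor.

**Theorem 5.3 (A matching lower bound on the regret).** Let $\alpha\in(0,2)$ and let $c_0$ be sufficiently small. For every algorithm that meets the deadline $T$, there is an instance in $\mathcal I(d,\Delta,\Gamma)$ on which, with probability at least $1/2$,
$$R(\tau)\ge c\Big\{d+d\Delta^{1-\alpha}+\frac d{\Delta\,T^\beta}+\Gamma\Big(\frac d{\Gamma^2}\Big)^{1/(1+\beta)}\Big\}.\tag{5}$$

Suppose $T$ exceeds the bound of Theorem 3.3 by a suitable polylogarithmic factor. Then Algorithm 1 with $n=\lfloor T/2\rfloor$ meets the deadline and attains (5) up to logarithmic factors. Thus (5) is the optimal trade-off between regret and time.

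When $\Gamma=\Delta$, the last term of (5) dominates the third, up to a constant, at every feasible deadline. Waiting then brings no gain. With one objective, the margin always equals the smallest gap. The trade-off comes from the freedom, with several objectives, to have $\Gamma\gg\Delta$.

## 6 An Example with Two Objectives

Take $L=2$, fixed $d$ and a constant margin. Up to logarithmic factors, the theorems give the following rates.

| $\alpha$ | $\beta$ | Earliest stop | Regret at that stop | Least regret | Time to reach it |
|---|---|---|---|---|---|
| $2$ | $0$ | $\Delta^{-2}$ | $\Delta^{-1}$ | $\Delta^{-1}$ | $\Delta^{-2}$ |
| $3/2$ | $1/7$ | $\Delta^{-7/4}$ | $\Delta^{-3/4}$ | $\Delta^{-1/2}$ | $\Delta^{-7/2}$ |
| $1$ | $1/3$ | $\Delta^{-3/2}$ | $\Delta^{-1/2}$ | $1$ | $\Delta^{-3}$ |
| $0$ | $1$ | $\Delta^{-1}$ | $1$ | $1$ | $\Delta^{-1}$ |

The first row is the usual one. The middle rows are optimal by Theorems 3.3 and 5.3. The last row is an upper bound.

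## A Missing Proofs

We use standard facts about $\mathrm{Hel}^2$: it is jointly convex, subadditive over products, and nonincreasing under data processing. Total variation distance is at most $\mathrm{Hel}$.

### A.1 Proof of Lemma 4.1

By translation, assume $y_o=0$. Write $h=h_r(w)$ and $\rho=\rho_r(w)$, and set
$$p=f_r(\cdot-w)+f_r,\qquad g^*=\frac{f_r(\cdot-w)-f_r}p,\qquad\chi=\int(g^*)^2p\ \ge h.$$

**Step 1. Error of the test function.** Fix $z$. Let $P_i$ and $D_i$ be the sum and the difference of $\phi_r(z-w-X_i)$ and $\phi_r(z-X_i)$. Then $P_i\le r^{-L}$ and $\mathbb EP_i=p$. Since $\log\phi_r$ is $1/r$-Lipschitz, $|D_i|\le\tanh(|w|/2r)P_i\le\rho P_i$. Hence $g=\bar D/\bar P$ and $g^*$ both lie in $[-\rho,\rho]$. Moreover,
$$(g-g^*)p=(\bar D-g^*\bar P)+(g-g^*)(p-\bar P).$$
The first term is an average of independent centered variables bounded by $2\rho P_i$. The second is bounded by $2\rho|p-\bar P|$. Each therefore has second moment at most $4\rho^2p/(nr^L)$. Together with $|g-g^*|\le2\rho$, this gives
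$$\mathbb E(g-g^*)^2p\le16\rho^2\min\{p,(nr^L)^{-1}\}.$$
Integrating over $z$ yields $\mathbb E\int(g-g^*)^2p\le32\rho^2\kappa_r(n)\le h/8$. With probability at least $1/2$, therefore, $\int(g-g^*)^2p\le\chi/4$.

**Step 2. Growth of the bet.** Fix such a $g$, and let $\xi=g(Z+w)-g(Z')$. The Cauchy–Schwarz and triangle inequalities give
$$\mu:=\mathbb E\xi=\int gg^*p\ge\chi/2,\qquad\mathbb E\xi^2\le2\int g^2p\le\tfrac92\chi\le9\mu.$$
We have $|\xi|\le2$, and $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. Thus $\mathbb E(1+\xi/36)^{-1}\le1-\mu/72\le e^{-h/144}$. ∎

### A.2 Proof of Theorem 4.2

**Step 1. Coverage.** By the sub-Gaussian tail bound, the ball in (2) contains $u$ with probability at least $1-\delta$. The vectors $Y_i-u$ and $Y_i'$ have the same law, so each $W(u)$ has mean one given the training rewards. By Markov's inequality, $u$ passes all $B|\mathcal G|$ tests with probability at least $1-\delta$.

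**Step 2. Shifts on the grid.** Both $B$ and $\log|\mathcal G|$ are $O(\Lambda)$. Since $h_r\le2$, for large $C_1$ condition (3) forces $n\ge m\ge B$, so we may assume this. Then $\kappa_r(\lfloor n/B\rfloor)\le2B\kappa_r(n)$. Call $(r,w')\in\mathcal G$ *detectable* if
$$h_r(w')\ge512B\rho_r(w')^2\kappa_r(n)\quad\text{and}\quad mh_r(w')\ge144\log(eB|\mathcal G|^2/\delta^2).$$
The blocks are independent. With probability at least $1-|\mathcal G|2^{-B}\ge1-\delta$, every detectable pair has a block that satisfies the conclusion of Lemma 4.1. For the first such block, Markov's inequality applied to $1/W$ gives
$$\mathbb P\big(W(u-w')\le eB|\mathcal G|/\delta\mid\text{training rewards}\big)\le\frac{eB|\mathcal G|}\delta e^{-mh_r(w')/144}\le\frac\delta{|\mathcal G|}.$$
Take a union bound over $\mathcal G$. Outside an event of probability $2\delta$, each detectable pair has a test with $W(u-w')>eB|\mathcal G|/\delta$.

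We can lower this $2\delta$ to $\delta$ by strengthening the definition of detectability. Doubling its first threshold makes the failure probability in Step 1 of Appendix A.1 at most $1/4$, and $|\mathcal G|4^{-B}\le\delta/2$. Adding $144\log2$ to its second threshold halves the other failure probability. We use this stronger definition from now on. The total failure probability is then at most $3\delta$.

**Step 3. Shifts off the grid.** Let $(r,w)$ satisfy (3), and choose a grid point $w'$ with $|w'-w|\le r/(2m)$. By Lemma B.1, $\sqrt{h_r}$ is $1/r$-Lipschitz, and (3) gives $\sqrt{h_r(w)}\ge1/m$. It follows that $h_r(w')\ge h_r(w)/4$ and $|w|\ge r/m$. In particular $|w'|\le2|w|$. For large $C_1$, the pair $(r,w')$ is therefore detectable.

The function $g=\tanh\big(\tfrac12\log\hat f(\cdot-w')-\tfrac12\log\hat f\big)$ is $1/r$-Lipschitz, so $\log W$ is $m/r$-Lipschitz. Hence $W(u-w)\ge W(u-w')/e>B|\mathcal G|/\delta$, and $u-w\notin\mathcal C$. ∎

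### A.3 Proof of Corollary 4.3

For $\alpha=2$ the ball in (2) suffices, so let $\alpha<2$. For $r\le1$, the density $f_r$ has mass at most $1/n$ outside a cube of side $O(\Lambda)$. Therefore $\kappa_r(n)\le C_2\Lambda^L/(nr^L)$.

Let $r$ be the smallest power of two with $r^{L+\alpha}\ge8C_1C_2\Lambda^{L+1}/(c_0n)$. Then $r\ge1/n$, and $r^{2-\alpha}$ is of order $(\Lambda^{L+1}/n)^\beta$. If $r>c_0/2$, then (4) with large $C$ makes the ball in (2) small enough.

Otherwise, (4) makes the ball's diameter at most $c_0$. For $\omega/2\le|w|\le c_0$, Lemma B.1(c) gives both
$$h_r(w)\ge\frac{c_0}4\rho_r(w)^2r^\alpha\ge2C_1\Lambda\rho_r(w)^2\kappa_r(n),\qquad h_r(w)\ge\frac{c_0}{16}\min\{\omega^\alpha,\omega^2r^{\alpha-2}\}\ge\frac{2C_1\Lambda}m.$$
So (3) holds. On the event of Theorem 4.2, every point of $\mathcal C$ is within $\omega/2$ of $u$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

**Step 1. Accuracy of a phase.** Draw in advance the noise of the stored pulls, and the noise and vectors $V_i,V_i'$ of every possible pass $(j,m)$. Each confidence set, centered at its true difference, is a function of these variables alone. The function is determined by $|S|$, the presence of an anchor, and the position of the set in the pass. There are at most $16d^2$ possibilities. Theorem 4.2 and Corollary 4.3 thus hold for all of them outside an event of probability $48d^2\delta_{j,m}$. This accounts for the reuse of the stored rewards.

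Condition on the history before a pass and on its training rewards. The errors $\hat u_i-(y_i-y_o)$ and $\hat u_i'$, for $i\in S$, are then i.i.d. The differences $\zeta_i=\hat u_i-\hat u_i'-(y_i-y_o)$ are therefore independent and symmetric. Apply Hoeffding's inequality to their signs. Outside an event of probability $KL\delta_{j,m}$, for all $k\in\mathcal A$ and $\ell\in[L]$,
$$\Big|\sum_{i\in S}c_{ki}\zeta_i^\ell\Big|\le\sqrt{2\log(2/\delta_{j,m})}\,\max_{i\in S}|\zeta_i^\ell|.$$

The failure probabilities sum to at most $\delta$ over all passes. We work on the complementary event. In the last pass of phase $j$, each $|\zeta_i|$ is at most twice the permitted diameter. Hence $\|\hat y_k-(y_k-y_o)\|_\infty\le\omega_j$, and $\hat{\mathsf m},\hat{\mathsf M}$ are accurate to $2\omega_j$.

**Step 2. Length of a phase.** Let $s_j=|S|$, and let $m_j$ be the last value of $m$. The passes use $T_j\le10s_jm_j$ pulls. The ball in (2) ensures $m_j=\tilde O(\omega_j^{-2})$, which controls all logarithms. Each pass has at least $s_jm$ training rewards, and at least $n$ when there is an anchor. Corollary 4.3 gives
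$$T_j=\tilde O\big(s_j\omega_j^{-\alpha}+(s_j/\omega_j^2)^{1/(1+\beta)}\big)\quad\text{in every phase},\tag{6}$$
$$T_j=\tilde O\big(d\omega_j^{-\alpha}+d\omega_j^{-2}n^{-\beta}\big)\quad\text{in phases with an anchor}.\tag{7}$$

**Step 3. Correctness.** We show by induction that $\mathcal P\subseteq\mathcal P_\star\subseteq\mathcal P\cup\mathcal A$, and that every Pareto optimal arm dominating an arm of $\mathcal A$ lies in $\mathcal A$. Suppose this holds at the start of phase $j$.

- Active Pareto optimal arms have $\mathsf m(k,\cdot)=0$, so they lie in $\mathcal D$.
- Every $k\in\mathcal D$ has $\Delta_k^\star\le4\omega_j$, because the Pareto optimal arms dominating it are active.
- A dominated $k\in\mathcal D$ has a Pareto optimal dominator $k'\in\mathcal D$. Since $\mathsf M(k,k')=0$, we have $k\notin\mathcal Q$ and $k'\notin\mathcal Q'$.

The induction follows. So do the success condition and the Pareto optimality of the anchor.

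**Step 4. Progress.** Let $k\in\mathcal D\cap\mathcal P_\star$ have $\Delta_k>8\omega_j$, and let $k'\in\mathcal D\setminus\{k\}$. If $k'\in\mathcal P_\star$, both $\mathsf M(k,k')$ and $\mathsf M(k',k)$ exceed $8\omega_j$. Otherwise $\mathsf M(k',k)\ge\Delta_k-\Delta_{k'}^\star>4\omega_j$. In that case $k'$ is dominated by some $k''\in\mathcal P_\star\setminus\{k\}$, and $\mathsf M(k,k')\ge\mathsf M(k,k'')>8\omega_j$. Thus $k\in\mathcal Q'$.

If $\Gamma_\star>4\omega_j$, the arm attaining the margin lies in $\mathcal Q$ in this phase or an earlier one.

Apply these facts to the preceding phase, and use $\|y_k-y_{k'}\|_\infty\le1$ for the first phase. In every phase $j$ that is run,
$$\epsilon\le8\omega_j,\qquad\Delta_k^\star\le8\omega_j\ \text{ and }\ \Delta_k\le16\omega_j\quad\text{for all }k\in\mathcal A.\tag{8}$$
If the phase starts without an anchor, then also $\Gamma_\star\le8\omega_j$.

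**Step 5. Summing over phases.** There are $O(\log(2/\epsilon))$ phases. By (8), $s_j\omega_j^{-p}\le2\cdot16^pH_p$ for $p\ge0$. Summing (6) proves Theorem 5.1.

Anchor pulls have no regret, and phase $j$ has regret at most $8\omega_jT_j$. Its regret is zero unless $\omega_j\ge\Delta_\epsilon^\star/8$. In that case $\omega_j^{1-\alpha}=O\big(1+(\Delta_\epsilon^\star)^{1-\alpha}\big)$. Use (7) for phases with an anchor. For the others, use (6) and $\omega_j\ge\bar\Gamma/8$, noting that $\omega^{1-2/(1+\beta)}$ is nonincreasing because $\beta\le1$. This proves Theorem 5.2. ∎

### A.5 Noise Laws That Are Hard to Learn

A *jitter* is a random vector with density $\psi(x)=\prod_\ell\cos^2(\pi x_\ell/2)$ on $[-1,1]^L$. We have $\psi\le1$ and
$$\mathrm{Hel}^2\big(\psi,\psi(\cdot-v)\big)\le\|v\cdot\nabla\sqrt\psi\|_2^2\le3|v|^2.$$
For a random sequence $Z_1,\dots,Z_N$ with $N\ge2$, let $P$ be its law. Let $P_{m,w}$ be its law after $w$ is added to the first $m$ terms.

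**Lemma A.1 (Shifting part of an exchangeable sample).** Let $Z_1,\dots,Z_N$ be exchangeable. Suppose that, given some random labels, each $Z_i$ is a constant plus an absolutely summable linear combination of independent jitters. Suppose one jitter has coefficient one in every $Z_i$. Suppose also that each $Z_i$ contains a jitter, with coefficient $s_i>0$, that appears in no other term. Then
$$\mathrm{Hel}^2(P,P_{m,w})\le3|w|^2\big(m\,\mathbb Es_1^{-2}+1\big).$$

*Proof.* Assume $\mathbb Es_1^{-2}<\infty$. Given the labels, shifting $Z_1$ amounts to shifting its private jitter. Shifting all terms amounts to shifting the common jitter. By data processing and convexity, for $t>0$,
$$\mathrm{Hel}^2(P,P_{1,tw})\le3t^2|w|^2\,\mathbb Es_1^{-2},\qquad\mathrm{Hel}^2(P,P_{N,tw})\le3t^2|w|^2.\tag{9}$$

The private jitters ensure that $P$ has a density $p$. Let $(\vartheta_1,\dots,\vartheta_N)$ have as its density the squared modulus of the unitary Fourier transform of $\sqrt p$. The variables $\xi_i=w\cdot\vartheta_i$ are exchangeable, and Plancherel's theorem gives
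$$\mathrm{Hel}^2(P,P_{m,tw})=\mathbb E\big|1-e^{\mathrm it(\xi_1+\dots+\xi_m)}\big|^2.$$
Divide (9) by $t^2$ and let $t\to0$. Fatou's lemma yields $\mathbb E\xi_1^2\le3|w|^2\mathbb Es_1^{-2}$ and $\mathbb E(\sum_{i\le N}\xi_i)^2\le3|w|^2$. The second bound implies $N(N-1)\mathbb E\xi_1\xi_2\le3|w|^2$. The lemma now follows from
$$\mathrm{Hel}^2(P,P_{m,w})\le\mathbb E\Big(\sum_{i\le m}\xi_i\Big)^2=m\mathbb E\xi_1^2+m(m-1)\mathbb E\xi_1\xi_2.\qquad∎$$

**Lemma A.2 (Hard priors).** There are $c_0,c_1>0$ with the following property. For each $N\ge2$ there is a random law $G$, always a translate of a member of $\mathcal F_\alpha(c_0)$, such that $N$ conditionally i.i.d. draws from $G$ satisfy $\mathrm{TV}(P,P_{m,w})\le1/20$ whenever $0\le m\le N$ and

(a) $m\min\{|w|^\alpha,|w|^2N^\beta\}\le c_1$, in the case $\alpha\in(0,2)$;

(b) $m|w|^2N^{\beta'}\le c_1$, in the case $\alpha=0$, $L\ge3$, with $\beta'\in(2/L,1)$ fixed.

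*Proof.* The case $m=0$ is trivial. Each law below lives in a cube of side 8, so it is 4-sub-Gaussian after centering. Rescaling gives any other $\sigma$ and changes only constants. All vectors denoted by $U$ are independent jitters.

**Step 1. Construction for (a).** Fix $\gamma$ with $\alpha<\gamma<\min\{2\alpha,2\}$, and a small constant $b\le1/(50L)$. Put $J=\lceil\log_2N/(L+\alpha)\rceil$. For $j\ge0$, let
$$\pi_j=(1-2^{-\alpha})2^{-j\alpha},\qquad M_j=\begin{cases}1,&j<J,\\ \lceil2^{jL-(j-J)\gamma}\rceil,&j\ge J.\end{cases}$$
Level $j$ has $M_j$ clusters, each of mass $\pi_j/M_j$. Their centers are $z_{j,i}=U_{j,i}+4\,\mathbb I(j\ge J)\,e_1$. A draw from $G$ picks a cluster according to its mass and returns $U_0+z_{j,i}+b2^{-j}U'$. Only the cluster label and $U'$ are redrawn for each sample.

**Step 2. Roughness.** Ignore the translation $U_0$. Put $r_j=50Lb2^{-j}$, and let $\nu$ be the measure of cluster $(j,i)$. The other clusters are independent of $z_{j,i}$, and the mean measure of each has density at most its mass. Hence
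$$\mathbb E\big[((G-\nu)*\phi_{r_j})(z_{j,i})\big]\le\begin{cases}1,&j<J,\\ 2^{-J\alpha}+e^{-1/r_j}\le2\cdot2^{-J\alpha},&j\ge J.\end{cases}$$
For the second line, the levels from $J$ onward have total mass $2^{-J\alpha}$. The earlier levels are at distance at least one in the first coordinate, and $e^{-1/r_j}\le r_j^2\le4^{-J}$.

By Markov's inequality, the probability that $\nu$ is not isolated at scale $r_j$, in the sense of Lemma B.2, is at most
$$Cb^L2^{-j(L-\alpha)}\quad(j<J),\qquad Cb^L2^{-(j-J)(\gamma-\alpha)}\quad(j\ge J).$$
Here $C$ depends only on $L$ and $\alpha$. Twice this quantity bounds the probability that more than half of level $j$ is not isolated. The sum over $j$ is at most $1/100$ if $b$ is small, uniformly in $N$.

Outside this event, Lemmas B.1(a) and B.2 give $h_{|w|}(w)\ge h_{r_j}(w)\ge c\pi_j$ whenever $r_j/2\le|w|\le r_j$. So the centered law lies in $\mathcal F_\alpha(c_0)$ for a suitable $c_0$.

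**Step 3. Indistinguishability.** Apply Lemma A.1. If no other sample shares the cluster of $Z_1$, take $s_1=1$. Otherwise take $s_1=b2^{-j}$. Then
$$\mathbb Es_1^{-2}\le1+b^{-2}\sum_{j<J}\pi_j4^j+b^{-2}\sum_{j\ge J}\frac{N\pi_j^24^j}{M_j}\le C\big(2^{J(2-\alpha)}+N2^{J(2-2\alpha-L)}\big)\le C'N^\beta.$$
The second series converges geometrically because $2-2\alpha-L+\gamma<0$. Thus $\mathrm{Hel}^2(P,P_{m,w})\le Cm|w|^2N^\beta$.

For every realization of $G$, convexity also gives
$$\mathrm{Hel}^2\big(G,G(\cdot-w)\big)\le\sum_j\pi_j\min\{2,\,3|w|^24^j/b^2\}\le C|w|^\alpha.$$
Therefore $\mathrm{Hel}^2(P,P_{m,w})\le Cm|w|^\alpha$ as well. For small $c_1$, the total variation distance is at most $3/100$. Conditioning the prior on the good event of Step 2 moves each of the two laws by at most $1/100$. This proves (a).

**Step 4. Construction for (b).** Let $D\ge8$ and $Q\ge2$ be integers, and put $\lambda=1/(2DQ)$. A draw from $G$ picks independent uniform digits $a_j\in\{0,\dots,Q-1\}^L$ and returns
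$$U_0+\sum_{j\ge1}\lambda^j\big(Da_j+U_{a_1,\dots,a_j}\big).$$
Only the digits are redrawn for each sample. A prefix of length $j$ defines a cluster of mass $Q^{-Lj}$, lying within sup-distance $\lambda^j$ of its partial sum. Two sibling clusters at level $i$ whose last digits differ by $v$ are at distance at least $\lambda^i(D\|v\|_\infty-4)\ge\lambda^iD\|v\|_\infty/2$.

Put $r_j=50L\lambda^j$, and let $\nu$ be a level-$j$ cluster with partial sum $z$. Split $G-\nu$ into the siblings of $\nu$ and of its ancestors. A sibling at level $i$ has at most $t^L$ times the mass of $\nu$, where $t=\lambda^{i-j}$ is an integer. Hence
$$\frac{((G-\nu)*\phi_{r_j})(z)}{Q^{-Lj}\phi_{r_j}(0)}\le\sum_{t\ge1}\ \sum_{v\in\mathbb Z^L\setminus\{0\}}t^L\exp\Big(-\frac{tD\|v\|_\infty}{100L}\Big).$$
Choose $D$, depending only on $L$, to make this at most $1/50$. Every cluster is then isolated.

For $r_{j+1}<|w|\le r_j$, apply Lemma B.2 to $\lfloor r_j/|w|\rfloor w$, and then Lemma B.1(a,b). This gives $h_{|w|}(w)\ge c\lambda^2$. The centered law therefore lies in $\mathcal F_0(c_0)$ for a suitable $c_0$.

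Since $2/\beta'<L$, we can choose $Q$ with $Q^L\ge\lambda^{-2/\beta'}$. Let $I$ be the first level at which the prefix of $Z_1$ is unshared, and take $s_1=\lambda^I$. Because $\beta'<1$,
$$\mathbb Es_1^{-2}\le\sum_{j\ge1}\lambda^{-2j}\min\{1,N\lambda^{2(j-1)/\beta'}\}\le CN^{\beta'}.$$
Lemma A.1 now proves (b). ∎

### A.6 Proofs of Theorems 4.4, 3.3 and 5.3

For Theorem 4.4, apply Lemma A.2 with $N=3n$ to the hypotheses $u=0$ and $u=w$. Take $|w|$ as large as the lemma permits, with $c_1\le1$. Under one hypothesis, the error is at least $|w|/2$ with probability at least $19/40$, averaged over $G$. The same then holds for some fixed $G$. We turn to the other two theorems.

**Step 1. Reduction to a fixed sample.** Fix a horizon $T$, and draw $G$ from Lemma A.2(a) with $N=2T$. Let arm $k$ return a fixed offset $v_k$ plus a draw from $G$. Its mean is $v_k$ plus the mean of $G$, so the front and all gaps depend only on the offsets. Let $N_k$ count the pulls of arm $k$ in the first $\min\{\tau,T\}$ rounds.

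Let $\mathbb P$ and $\mathbb P'$ be the laws, averaged over $G$, for two sets of offsets that differ only by adding $w$ to $v_k$. Suppose $m\le T$ satisfies condition (a). Serve arm $k$ from the first $m$ draws, and all other arms from the remaining draws. This simulates the first $T$ rounds on the event $\{N_k\le m\}$. Consequently
$$|\mathbb P(E)-\mathbb P'(E)|\le1/20\tag{10}$$
for every event $E\subseteq\{N_k\le m\}$ determined by those rounds. If no output is correct for both sets of offsets, then
$$\mathbb P(\tau\le T,\ N_k\le m)\le2\delta+1/20\le0.07.\tag{11}$$

**Step 2. The cost of rejecting dominated arms.** For $\Delta'\in[\Delta,1/8]$, take
$$v_1=(\tfrac12,-\tfrac12,0,\dots,0),\qquad v_2=\Delta'\mathbf 1,\qquad v_3=\dots=v_d=0.$$
All gaps are at least $\Delta'$ and the margin is at least $3/8$. These instances therefore lie in $\mathcal I(d,\Delta,\Gamma)$. Each arm $k\ge3$ must be rejected, but it must be accepted after $w=2\Delta'\mathbf 1$ is added to $v_k$. Put
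$$m_\star=c_1\max\{|w|^{-\alpha},\ |w|^{-2}(2T)^{-\beta}\}.$$
By (11) with $m=\min\{\lfloor m_\star\rfloor,T\}$, we have $\mathbb P(\tau\le T,N_k\le m_\star)\le0.07$ for each $k\ge3$. By Markov's inequality, the probability that this happens for at least half of these arms is at most $0.14$. With probability at least $0.76$, therefore,
$$T\ge\sum_{k\ge3}N_k\ge dm_\star/6\quad\text{and}\quad R(\tau)\ge\Delta'dm_\star/6.$$
The choice $\Delta'=\Delta$ proves Theorem 3.3 and gives the second and third terms of (5). The choice $\Delta'=1/8$ gives the first term.

**Step 3. The cost of finding an anchor.** Let $T_0=\lfloor c_2(d/\Gamma^2)^{1/(1+\beta)}\rfloor$. If $T_0=0$, the last term of (5) is absorbed by the first. Otherwise use Step 1 with horizon $T_0$, with $w=\Gamma\mathbf 1$ and $m=\lfloor\min\{T_0/2,3T_0/d\}\rfloor$. Condition (a) holds when $c_2$ is small.

Let all offsets be zero under $\mathbb P$. At most $d/3$ arms can have $N_k>m$, so some $k$ has $\mathbb P(N_k\le m)\ge2/3$. Let $\mathbb P'$ raise this arm by $w$. The resulting instances lie in $\mathcal I(d,\Delta,\Gamma)$. The only correct output is $[d]$ under $\mathbb P$, and $\{k\}$ under $\mathbb P'$. By (10) and (11),
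$$\mathbb P'(\tau>T_0,\ N_k\le m)\ge2/3-0.07-0.05>1/2.$$
On this event $R(\tau)\ge\Gamma T_0/2$, which is the last term of (5).

Each bound holds on average over $G$, and hence for some fixed $G$. Choosing the instance for the largest of the four terms proves Theorem 5.3. ∎

## B Technical Lemmas

**Lemma B.1 (Properties of $h_r$).**

(a) $h_r(w)$ is nonincreasing in $r$.

(b) $\sqrt{h_r}$ is subadditive and $1/r$-Lipschitz.

(c) Let $F\in\mathcal F_\alpha(c_0)$ with $\alpha<2$. For $r\le c_0/2$ and $0<|w|\le c_0$,
$$h_r(w)\ge\tfrac{c_0}4\min\{|w|^\alpha,\ |w|^2r^{\alpha-2}\}.$$

*Proof.* (a) For $r<R$,
$$\frac{1+r^2t^2}{1+R^2t^2}=\frac{r^2}{R^2}+\Big(1-\frac{r^2}{R^2}\Big)\frac1{1+R^2t^2}$$
is a characteristic function. So $\phi_R$ is the convolution of $\phi_r$ with a probability measure, and data processing applies.

(b) Subadditivity is the triangle inequality in $L^2$. By data processing,
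$$h_r(w)\le\int\frac{(\phi_r-\phi_r(\cdot-w))^2}{\phi_r+\phi_r(\cdot-w)}\le2\tanh^2\frac{|w|}{2r}\le\frac{|w|^2}{r^2}.$$

(c) If $|w|\ge r$, use (a). Otherwise let $q=\lceil r/|w|\rceil\le2r/|w|$, so that $r\le|qw|\le2r$. By (a) and (b), $h_r(w)\ge h_r(qw)/q^2\ge c_0r^\alpha/q^2$. ∎

**Lemma B.2 (Isolated clusters).** Call a measure $\nu\le F$ of mass $\mu>0$ *isolated at scale $r$* if it is supported within distance $r/50$ of a point $z$ and
$$((F-\nu)*\phi_r)(z)\le\mu\phi_r(0)/50.$$
Suppose $\sum_i\nu_i\le F$ and each $\nu_i$ is isolated at scale $r$. Then $h_r(w)\ge c\sum_i\mu_i$ for $r/2\le|w|\le r$, where $c$ depends only on $L$.

*Proof.* For $|x-z_i|\le r/50$, the Lipschitz property of $\log\phi_r$ gives
$$\frac{f_r(x)}{\mu_i\phi_r(0)}\ge e^{-0.04}>0.96,\qquad\frac{f_r(x-w)}{\mu_i\phi_r(0)}\le e^{-0.46}+\frac{e^{1.02}}{50}<0.69.$$
This ball therefore contributes at least $c\mu_i$ to $h_r(w)$. The balls are disjoint. Indeed, if two met and $\mu_{i'}\ge\mu_i$, then $(\nu_{i'}*\phi_r)(z_i)\ge e^{-0.06}\mu_i\phi_r(0)$, contradicting isolation. ∎

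We can now verify the examples in Section 3. An atom is isolated at all small scales by dominated convergence, so its law lies in $\mathcal F_0$. For the uniform law on a box, take $r=|w|$ and project on a coordinate with $|w_\ell|\ge r/L$. The blurred marginal has mass of order $r$ beyond each endpoint. Beyond one of them, the shift lowers the density by a factor of at least $e^{1/L}$. This law therefore lies in $\mathcal F_1$.

**Lemma B.3 (Volumetric spanners; Hazan and Karnin, 2016; Bhaskara et al., 2023).** Every finite family $(z_k)_{k\in\mathcal A}$ in $\mathbb R^d$ has a subfamily $S$ of size $\min\{|\mathcal A|,2d\}$ such that $z_k=\sum_{i\in S}c_{ki}z_i$ with $\sum_ic_{ki}^2\le1$ for all $k$.

*Proof.* Members of $S$ represent themselves, so assume $|\mathcal A|>2d$. Work in the span of the family, and choose $S$ to maximize $\det V$, where $V=\sum_{i\in S}z_iz_i^\top$. Put $t_k=z_k^\top V^{-1}z_k$. Replacing $i\in S$ by $k\notin S$ multiplies the determinant by $(1-t_i)(1+t_k)+(z_i^\top V^{-1}z_k)^2$, which is at most one. Sum over $i$ and use $\sum_{i\in S}t_i\le d$. This gives $d(1+t_k)\le2d$. The coefficients $c_{ki}=z_i^\top V^{-1}z_k$ have squared norm $t_k\le1$. ∎

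## C Limitations

- The noise law must be the same for all arms and rounds. Otherwise the confidence set (2) can exclude the true difference.
- The bounds match only up to logarithmic factors, including those in $1/\delta$. The estimator uses $n^{O(L)}$ tests, and we report no experiments.
- The lower bounds are minimax over $\mathcal F_\alpha(c_0)$. A particular law, such as the uniform law on a box, may be easier than the worst law in its class.
- At $\alpha=0$, our only lower bound is Theorem 4.4(b).
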